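# Sharp Limits of Dynamic Feature Partitioning in High-Dimensional Regression with Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic feature partitioning (DFP) approximates a regression posterior by making blocks of coefficients independent, and changes the blocks as data arrive. Its theory covers only fixed blocks. This article measures the possible gain from changing them by counting how many block-independent distributions, of any form, must be pooled to approximate the posterior in total variation.

The setting has $N$ observations on $p$ independent standard Gaussian predictors, $p\ll N\ll p^2$, a known error variance, and a flat, Bayesian Lasso or Spike and Lasso prior with fixed hyperparameters. For blocks of size at most $\lceil p/k\rceil$, the logarithm of the count is asymptotic to $p^{3/2}N^{-1/2}\,\Phi((k-1)\sqrt{p/N})$, with $\Phi$ explicit. This equals $(k-1)p^2/(4N)$ when $k-1\le\frac12\sqrt{N/p}$, whereas the best fixed partition gives order $p^{3/2}N^{-1/2}$. With a flat prior, $k=2$ and $N$ a suitable multiple of $p^2$, boundedly many distributions suffice if the partition may change, and at least $e^{\sqrt p}$ are needed otherwise.

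The lower bounds extend, up to constants, to all well-conditioned Gaussian designs. They show that no partitioning rule makes DFP accurate in total variation, even after polynomial pooling, when $p\ll N\ll p^2\min\{1,k/\log p\}$. The upper bounds are existence results and make no claim about computing time.

**Key Words:** Bayesian Statistics; Common Information; Feature Partitioning; High Dimensional Regression; Lower Bounds; Product Mixtures.

## 1 Introduction

Consider the linear regression model

$$y=x'\beta+e,\qquad e\sim\mathcal N(0,\sigma^2),\tag{1}$$

where $x$ contains $p$ predictors and the data arrive in shards. For large $p$, sampling $\beta$ jointly is expensive. The DFP algorithm of Gutierrez and Guhaniyogi (2020) divides the coefficients into blocks and samples the blocks on separate processors, each conditionally on point estimates of the others. The blocks are chosen again after every shard. At each time the draws target a *pseudo posterior* under which the blocks are independent.

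Gutierrez and Guhaniyogi study total variation convergence to the full posterior with the dimension and the partition held fixed. They anticipate stronger results under dynamic partitioning and leave these for future work. A single pseudo posterior has no dependence across its blocks, however they are chosen. Draws pooled over several pseudo posteriors can have such dependence, because both the block distributions and the blocks themselves may vary. The size of the smallest accurate pool therefore limits every improvement to the partitioning rule, the point estimates or the within-block samplers.

This article determines the logarithm of that size, including its leading constant, for independent Gaussian predictors under the assumptions of Section 2. With a fixed partition, the cost is of first order in the small posterior correlations. With a changing partition, it is of second order, multiplied by the number of blocks. Changing the partition gives an unbounded advantage when there are few blocks, and none to leading order when there are many more than $\sqrt{N/p}$.

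Section 2 sets up the problem. Section 3 states the main results and relates them to earlier work. Section 4 gives the consequences for DFP, and Section 5 lists open questions. The proofs of the two theorems are in the supplementary material, after the references.

## 2 Block-Independent Approximations in High-Dimensional Regression

### 2.1 Model and Prior Assumptions

Let $N$ be the number of observations received through time $t$, and let $f_t$ be the posterior of $\beta$. We assume the following.

**(A1)** $p\to\infty$, $N/p\to\infty$ and $N/p^2\to0$.

**(A2)** The predictor vectors are independent $\mathcal N(0,H)$. The eigenvalues of $H$ lie in $[1,\kappa]$ for a fixed $\kappa$.

**(A3)** $\sigma^2$ is known and fixed. The prior has a possibly improper density whose logarithm is Lipschitz on $\mathbb R^p$ with constant $o(\sqrt N)$.

Assumption (A3) includes the flat prior. It also includes the Bayesian Lasso and Spike and Lasso priors with fixed hyperparameters, whose Lipschitz constants are $O(\sqrt p)$. After rescaling, (A2) includes the block Toeplitz designs simulated by Gutierrez and Guhaniyogi.

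### 2.2 Pooled Pseudo Posteriors

Let $2\le k\le p$ be an integer, possibly depending on $p$, and put

$$M=\lceil p/k\rceil,\qquad \delta=\sqrt{p/N},\qquad u=(k-1)\delta .$$

A partition of $\{1,\dots,p\}$ is *admissible* if its blocks have at most $M$ elements. A distribution on $\mathbb R^p$ is admissible if it makes the blocks of some admissible partition independent. Its block marginals are unrestricted.

Fix $\epsilon\in(0,1)$. Let $T_{\rm dyn}$ be the least $T$ for which there are admissible $q_1,\dots,q_T$ and probability weights $w_j$ with

$$\Big\|\sum_{j=1}^Tw_jq_j-f_t\Big\|_{TV}<\epsilon ,$$

where $\|q-f\|_{TV}=\sup_A|q(A)-f(A)|$. Define $T_{\rm fix}$ in the same way, with all $q_j$ required to use one common admissible partition. In both cases, every choice may depend on all the data.

When DFP uses blocks of at most $M$ coefficients, the $\beta$-marginal of each realized pseudo posterior is admissible. Pooling $T$ of them, from different times or different runs, gives a mixture of the above form.

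## 3 The Gain from Dynamic Partitioning

### 3.1 Notation and Main Results

Let $\xi$ have the semicircle density $(2\pi)^{-1}\sqrt{4-x^2}$ on $[-2,2]$. For $u>0$, let $a=a(u)$ be the unique solution of $\mathbb E(a-\xi)_+=1/u$. Define

$$h_u(x)=1-u(a-x)_+,\qquad \Phi(u)=\frac12\mathbb E(\xi-a)_++\frac1{4u}\mathbb Eh_u(\xi)^2 .\tag{2}$$

The function $h_u$ has mean zero, equals $1$ on $[a,\infty)$, and satisfies

$$x=h_u(x)/u+(x-a)_++a-1/u.\tag{3}$$

Multiplying (3) by $h_u$ and taking expectations gives

$$\Phi(u)=\frac12\mathbb E\,\xi h_u(\xi)-\frac1{4u}\mathbb Eh_u(\xi)^2 .\tag{4}$$

The function $\Phi$ is positive and continuous. For $u\le1/2$ we have $h_u(\xi)=u\xi$, so $\Phi(u)=u/4$. For $u>1/2$, completing the square in (4) gives $\Phi(u)<u/4$. Since $1-h_u$ is nonnegative with mean one, (4) also gives $\Phi\le1$. As $u\to\infty$ we have $a\to-2$, so $\Phi(u)\to1$ by (2).

**Theorem 1.** *Assume (A1)–(A3) with $H=I$. For every fixed $\epsilon\in(0,1)$ and every sequence $k$,*

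$$\log T_{\rm dyn}=(1+o_P(1))\,p\delta\,\Phi(u).$$

*Moreover $\log T_{\rm fix}\le(1+o_P(1))\,p\delta$, with equality if $k\to\infty$.*

**Theorem 2.** *Assume (A1)–(A3). For every fixed $\epsilon\in(0,1)$ and every sequence $k$, with probability tending to one,*

$$\log T_{\rm fix}\ge\frac{p\delta}{40\kappa^4},\qquad \log T_{\rm dyn}\ge\frac{p\delta\min\{u,1\}}{40\kappa^4}.$$

Since $\epsilon$ is arbitrary, the best achievable error falls from nearly one to nearly zero at the exponent in Theorem 1.

**Table 1:** Leading terms under (A1)–(A3) with $H=I$.

| Regime | $\log T_{\rm dyn}$ | $\log T_{\rm fix}$ |
|---|---|---|
| $k\ll\sqrt{N/p}$ | $(k-1)p^2/(4N)$ | of order $p^{3/2}/\sqrt N$ |
| $k\sim v\sqrt{N/p}$, $0<v<\infty$ | $\Phi(v)\,p^{3/2}/\sqrt N$ | $p^{3/2}/\sqrt N$ |
| $k\gg\sqrt{N/p}$ | $p^{3/2}/\sqrt N$ | $p^{3/2}/\sqrt N$ |

**Remark.** The optimal mixture combines two devices. Scale the posterior covariance to be near $I$, and measure cost by $\log T$. A positive semidefinite part $B$ can be reproduced by randomizing the component means, at cost $\frac12\operatorname{tr}B$. A part $R$ with zero diagonal can be reproduced by drawing a random partition and multiplying the surviving entries of $R$ by $k$, at cost $\frac{k-1}4\|R\|_F^2$. These are the two terms of (2). For $u\le1/2$ the second device alone is optimal. Beyond $1/2$, the top of the spectrum is assigned to the first.

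### 3.2 Comparison with Other Work on Product Mixtures

In variational inference, $T$ components can reduce the mean field Kullback–Leibler error by at most $\log T$ (Jaakkola and Jordan, 1998). Li et al. (2026, Proposition 2) recently used this to bound mixture sizes in regression. For $H=I$ and a flat prior, that argument gives no more than $(1+o_P(1))p^2/(4N)$. The true exponent is larger by a factor of order $\min\{k,\sqrt{N/p}\}$, and our bound holds at any total variation error below one. Austin (2018) and Eldan (2018) give general decompositions whose components are only approximately independent.

For a prescribed partition, the corresponding quantity in information theory is the common information of Wyner (1975). Yu and Tan (2020) treat Gaussian sources and total variation error. Their formula $\frac12\log\frac{1+\rho}{1-\rho}$ for a pair with correlation $\rho$ suggests the order of $\log T_{\rm fix}$. Randomizing Gaussian means is standard in that literature, and Montanari and Wu (2024) use a related decomposition of regression posteriors. Lemma S4 below is a form of soft covering (Wyner, 1975; Cuff, 2013). These works do not vary the partition.

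Using several partitions is known to help for specially constructed functions, both in communication complexity (Ďuriš et al., 2004) and in probabilistic circuits (Zhao et al., 2026). It can also accelerate optimization (Tu et al., 2017; Mendler-Dünner and Lucchi, 2020). To my knowledge, neither the exponent for changing partitions nor a separation for a typical regression posterior has been obtained before.

The proof of Lemma S3 starts from the usual second moment calculation for Gaussian mixtures, as in Cai and Ma (2013). Its last step applies concentration to a squared gradient, as in higher order concentration (Bobkov et al., 2019).

## 4 Consequences for DFP

The advantage of dynamic partitioning can be very large.

**Corollary 3.** *Let $H=I$ and $k=2$, with known $\sigma^2$ and a flat prior. For any $\epsilon,\eta\in(0,1)$ there is a constant $A$ such that, for $N=\lceil p^2/A\rceil$ and all large $p$, with probability at least $1-\eta$,*

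$$T_{\rm dyn}\le e^A\qquad\text{and}\qquad T_{\rm fix}\ge e^{\sqrt p}.$$

**Proof.** Otherwise, for each integer $A$ choose $p\ge A^2$ at which the statement fails. This sequence satisfies (A1). Along it, with probability tending to one, $\log T_{\rm dyn}\le A/2$ and $\log T_{\rm fix}\ge\sqrt{Ap}/41$. This is a contradiction. ∎

With a pool of polynomial size, however, the saving in sample size is at most logarithmic.

**Corollary 4.** *Assume (A1)–(A3) and fix $c>0$.*

*(i) If $N=o(kp^2/\log p)$, the distance from $f_t$ to the set of mixtures of at most $p^c$ admissible distributions tends to one in probability.*

*(ii) Let $H=I$, fix $\eta\in(0,1)$, and put $N_*=(k-1)p^2/(4c\log p)$. This distance tends in probability to one if $N\le(1-\eta)N_*$, and to zero if $N\ge(1+\eta)N_*$.*

**Proof.** By (A1), $p\delta\gg\sqrt p$. Also $p\delta u=(k-1)p^2/N$. Theorem 2 now gives (i). For (ii), the exponent in Theorem 1 equals $c(N_*/N)\log p$ when $u\le1/2$. When $u>1/2$, the exponent is much larger than $\log p$, and $N=o(N_*)$. ∎

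Part (i) covers DFP under every rule that respects the block size, even when all $t\le N$ time points are pooled. If instead $N\gg p^2$ and $H=I$, the representation (5) below shows that one fully factorized Gaussian is accurate. Thus polynomial pooling can lower the order $p^2$ of the required sample size only when $k=o(\log p)$.

## 5 Conclusion and Future Work

For independent Gaussian predictors under (A1)–(A3), Theorem 1 gives the exact exponential size of the smallest accurate pool. Theorem 2 shows that no well-conditioned Gaussian design is easier by more than a constant factor in the exponent.

These results concern the joint posterior, so they are compatible with accurate predictions and accurate low dimensional marginals. The optimal components differ from the conditional distributions used by DFP, and they are built from the full posterior covariance. Computing them at the cost of a DFP update remains open. So does the extension to the Horseshoe prior and to unknown variances and hyperparameters.

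## References

Austin, T. (2018). Multi-variate correlation and mixtures of product measures. arXiv:1809.10272.

Bai, Z. D. and Y. Q. Yin (1988). Convergence to the semicircle law. *Annals of Probability 16*, 863–875.

Bobkov, S. G., F. Götze, and H. Sambale (2019). Higher order concentration of measure. *Communications in Contemporary Mathematics 21*.

Boucheron, S., O. Bousquet, G. Lugosi, and P. Massart (2005). Moment inequalities for functions of independent random variables. *Annals of Probability 33*, 514–560.

Boucheron, S., G. Lugosi, and P. Massart (2003). Concentration inequalities using the entropy method. *Annals of Probability 31*, 1583–1614.

Cai, T. T. and Z. Ma (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli 19*, 2359–2388.

Cuff, P. (2013). Distributed channel synthesis. *IEEE Transactions on Information Theory 59*, 7071–7096.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

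Ďuriš, P., J. Hromkovič, S. Jukna, M. Sauerhoff, and G. Schnitger (2004). On multi-partition communication complexity. *Information and Computation 194*, 49–75.

Eldan, R. (2018). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530.

Gutierrez, R. and R. Guhaniyogi (2020). Bayesian dynamic feature partitioning in high-dimensional regression with big data. Manuscript of June 6, 2020, with supplement.

Jaakkola, T. S. and M. I. Jordan (1998). Improving the mean field approximation via the use of mixture distributions. In *Learning in Graphical Models*, 163–173.

Li, H., Y. Golub, and X. Lu (2026). Adaptive mixture variational inference for spike-and-slab regression. arXiv:2609.38656.

Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Mendler-Dünner, C. and A. Lucchi (2020). Randomized block-diagonal preconditioning for parallel learning. arXiv:2006.13591.

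Montanari, A. and Y. Wu (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550.

Tu, S., S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan, and B. Recht (2017). Breaking locality accelerates block Gauss–Seidel. arXiv:1701.03863.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory 21*, 163–179.

Yu, L. and V. Y. F. Tan (2020). On exact and ∞-Rényi common informations. *IEEE Transactions on Information Theory 66*, 3366–3406.

Zhao, Z., X. Liu, M. Zhang, and A. Liu (2026). The expressivity boundary of probabilistic circuits: A comparison with large language models. arXiv:2605.12940.

# Supplementary Material: Proofs of Theorems 1 and 2

We first reduce to a Gaussian target. We then prove a deterministic lower bound, valid for arbitrary block distributions, and finally construct mixtures that attain it.

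## S.1 Notation and Reduction

We write $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, $\langle A,B\rangle=\operatorname{tr}(A'B)$, and $\|A\|_4^4=\sum_{i,j}A_{ij}^4$. For a partition $G$, the matrix $A_G$ keeps the entries of $A$ within blocks and is zero elsewhere. Thus $\|A_G\|\le\|A\|$. Constants $c,C$ may change from line to line. Assumption (A1) says that $\delta\to0$ and $p\delta^2\to\infty$.

Write the design matrix as $X=X_0H^{1/2}$, where $X_0$ has independent standard normal entries. The empirical spectral law of $W_0=(X_0'X_0/N-I)/\delta$ converges to the law of $\xi$ (Bai and Yin, 1988). The singular values of $X_0$ lie within $\sqrt p+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence $\|W_0\|\le2+o_P(1)$.

Under a flat prior, the posterior is Gaussian with covariance $\sigma^2(X'X)^{-1}$. Relative to this Gaussian, $f_t$ has density $e^\psi/\mathbb Ee^\psi$, where $\psi$ is the log prior. In standard Gaussian coordinates, $\psi$ has Lipschitz constant $\ell=o_P(1)$. Gaussian concentration and Jensen's inequality bound the chi-squared divergence by $e^{2\ell^2}-1=o_P(1)$. Since the theorems are claimed for every $\epsilon$, it suffices to treat the flat prior.

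Translations and scalar rescalings preserve admissibility. We may therefore take the target to be

$$f=\mathcal N(0,\Sigma),\qquad\Sigma=\Gamma(I+\delta W)\Gamma,\qquad\Gamma=H^{-1/2},\tag{5}$$

where $I+\delta W$ is $(X_0'X_0)^{-1}$ scaled to have trace $p$. The matrix $W$ is traceless, and its law is orthogonally invariant. Expanding the inverse gives $\|W+W_0\|=o_P(1)$. So $\|W\|\le2+o_P(1)$, and the spectral law of $W$ converges to that of $\xi$.

**Lemma S1.** *Fix a continuous function $h$. Put $U=h(W)-p^{-1}\{\operatorname{tr}h(W)\}I$ and $V=\Gamma U\Gamma$. With probability tending to one, $\|U\|_4^4\le\delta^{-1/2}$, and the following hold for all partitions $G$ simultaneously. Here $m$ is the largest block size and $\Omega=\Gamma^2-(\Gamma^2)_G$.*

*(i)* $\|V_G\|\le C\sqrt{(m/p)\log(ep/m)}$.

*(ii)* $\|V_G\|_F\le\sqrt{(m+1)/p}\,\|U\|_F+C\sqrt{\log p}$.

*(iii)* $\|V-V_G\|_F\ge(1-o(1))\kappa^{-1}\sqrt{1-m/p}\,\|U\|_F-C\sqrt{\log p}$.

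*(iv)* $|\langle V,\Omega\rangle|\le C\sqrt{\log p}\,\|\Omega\|_F$.

**Proof.** Condition on eigenvalues with $\|W\|\le3$. Then $V$ is a $2\|U\|$-Lipschitz function of a Haar element of $SO(p)$, in Frobenius norm. Concentration on this group (Meckes, 2019, Theorem 5.17) gives

$$\mathbb P\{|\psi(V)-\mathbb E\psi(V)|>s\}\le2e^{-cps^2}\tag{6}$$

for every 1-Lipschitz $\psi$. The same holds for $U$, and $\mathbb EU=\mathbb EV=0$. In particular $\mathbb EU_{ij}^4\le C/p^2$, so Markov's inequality gives the first claim.

For (i), take a $1/4$-net of the unit sphere on each set of $m$ coordinates. There are at most $(9ep/m)^m$ points in all. Apply (6) to $v'Vv$ at each point $v$. For large $C$ the failure probability is at most $2(ep/m)^{-m}$, and its sum over $m$ tends to zero.

Orthogonal invariance gives, for symmetric $A$,

$$\mathbb E\langle U,A\rangle^2=2\gamma\{\|A\|_F^2-(\operatorname{tr}A)^2/p\},\qquad\gamma=\frac{\|U\|_F^2}{(p-1)(p+2)}.$$

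Take $A=\Gamma(e_ie_j'+e_je_i')\Gamma/2$, which has rank at most two. This yields $\mathbb EV_{ii}^2\le2\gamma$ and, for $i\ne j$,

$$(1-2/p)\kappa^{-2}\gamma\le\mathbb EV_{ij}^2\le\gamma.$$

Sum these bounds within blocks and across blocks. By (6), the resulting Frobenius norms have variance $O(1/p)$. Finally, apply (6) with $s=C\sqrt{\log p}$ to these norms and to $\langle V,\Omega\rangle/\|\Omega\|_F$ when $\Omega\ne0$. A union bound over at most $p^p$ partitions proves (ii)–(iv). ∎

Convergence in probability can be checked along subsequences. We therefore treat $W$ as a deterministic sequence satisfying these estimates for the countably many functions $h$ needed. We also assume that $u\to u_0\in[0,\infty]$, and that $k$ is constant or tends to infinity.

When $u_0<\infty$, define $\varphi=h_{u_0}/u_0$, with $\varphi(x)=x$ if $u_0=0$. By (4),

$$\Phi(u)/u\to\Phi_0:=\tfrac12\mathbb E\,\xi\varphi(\xi)-\tfrac14\mathbb E\varphi(\xi)^2>0.\tag{7}$$

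In this case $k=O(1/\delta)=o(\sqrt p)$.

## S.2 Lower Bounds

**Proposition S2.** *Let $f=\mathcal N(0,\Sigma)$ with $\|\Sigma\|\le1+o(1)$. Let $\mathcal G$ be a family of partitions, let $\Lambda\to\infty$, and fix $\lambda\in(0,1)$. Suppose there is a symmetric matrix $Y$ and, for each $G\in\mathcal G$, a symmetric matrix $Z$ with $Z_G=0$, such that uniformly in $G$:*

*(a)* $Z\preceq\lambda I$, $\ \|Z\|=O(1)$ *and* $\|Y-Z\|=o(1)$;

*(b)* $\|Y\|_F+\|Z\|_F=o(\Lambda)$ *and* $\|Y-Z\|_F^2=O(\Lambda)$;

*(c)* $\frac12\operatorname{tr}(Z\Sigma)-\frac14\|Y-Z\|_F^2\ge\Lambda$.

*Fix $\eta\in(0,1/2)$. Then every mixture of at most $e^{(1-2\eta)\Lambda}$ distributions, each a product over some $G\in\mathcal G$, has distance $1-o(1)$ from $f$, uniformly over such mixtures.*

**Proof.** Put $L=(1-\eta)\Lambda$ and

$$A=\{\beta:\beta'Y\beta\ge\operatorname{tr}(Y\Sigma)-\eta\Lambda/4\}.$$

By (b) and Chebyshev's inequality, $f(A)\to1$. For a distribution $q$, the Hahn decomposition gives a set $B_q$ on which $q\le e^Lf$ and off which $q\ge e^Lf$. Thus $f(B_q^c)\le e^{-L}$.

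We claim that $q(A\cap B_q)\to0$ uniformly over the allowed products $q$. The proposition follows, because $A\cap\bigcap_jB_{q_j}$ then has probability $1-o(1)$ under $f$ and $o(1)$ under the mixture.

Suppose instead that $q(A\cap B_q)\ge\rho>0$ along a subsequence, where $q$ is a product over $G$. Let $q_*=q(\cdot\mid A\cap B_q)$, and let $\bar q$ be the product of the block marginals of $q_*$. Since $q$ is a product,

$$q_*\le\rho^{-1}e^Lf,\qquad KL(q_*\|\bar q)\le KL(q_*\|q)\le\log(1/\rho).\tag{8}$$

*Step 1: few directions have large variance.* Let $\mu$ and $\Psi$ be the mean and covariance of $\bar q$. Fix a large constant $\tau>2$. Let $\Pi$ project onto the eigenspaces of $\Psi$ with eigenvalues above $\tau$, and let $r$ be its rank. Both $\Psi$ and $\Pi$ are block diagonal. Let $P$ project onto the span of $\mu$ and the range of $\Pi$.

For large $p$, the variational inequality for relative entropy gives

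$$\mathbb E_{q_*}|P\beta|^2\le4KL(q_*\|f)+4\log\mathbb E_fe^{|P\beta|^2/4}\le4\Lambda+2(r+1).$$

The left side is at least $|\mu|^2$. It is also at least $\operatorname{tr}(\Pi\Psi)\ge\tau r$. Hence

$$r\le\frac{4\Lambda+2}{\tau-2},\qquad|\mu|^2+\operatorname{tr}(\Pi\Psi)=O(\Lambda).\tag{9}$$

*Step 2: these directions control $\beta'Z\beta$.* Write $\beta=\mu+w+z$, where $w=\Pi(\beta-\mu)$ and $z=(I-\Pi)(\beta-\mu)$. Since $P\beta=\mu+w+Pz$, we have $|P\beta|^2\ge|\mu+w|^2+2\mu'z$. Using $Z\preceq\lambda I$,

$$\beta'Z\beta\le\lambda|P\beta|^2+\zeta,\qquad\zeta=2\mu'(Z-\lambda I)z+2w'Zz+z'Zz .$$

Under $\bar q$, the blocks of $(w,z)$ are independent and centered, and $\operatorname{Cov}(z)\preceq\tau I$. Because $Z_G=0$, the last two terms of $\zeta$ are sums over pairs of distinct blocks. Different unordered pairs are uncorrelated. It follows that

$$\begin{aligned}
\mathbb E_{\bar q}\{\mu'(Z-\lambda I)z\}^2&\le\tau(\|Z\|+1)^2|\mu|^2,\\
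\mathbb E_{\bar q}(w'Zz)^2&\le2\tau\|Z\|^2\operatorname{tr}(\Pi\Psi),\\
\mathbb E_{\bar q}(z'Zz)^2&\le2\tau^2\|Z\|_F^2 .
\end{aligned}$$

All three are $o(\Lambda^2)$. So the event $\mathcal E=\{\zeta>\eta\Lambda/4\}$ has $\bar q(\mathcal E)\to0$. By (8) and data processing,

$$q_*(\mathcal E)\le\frac{\log(2/\rho)}{\log\{1/\bar q(\mathcal E)\}}\to0.$$

Put $Q=Y-Z+\lambda P$ and $A_*=\{\beta'Q\beta\ge\operatorname{tr}(Y\Sigma)-\eta\Lambda/2\}$. Since $q_*(A)=1$, we obtain $q_*(A_*)\to1$.

*Step 3: $A_*$ is too rare under $f$.* Put $Q_0=\Sigma^{1/2}(Y-Z)\Sigma^{1/2}$, so that $\|Q_0\|\to0$. Factoring $\det(I-Q_0)$ out of $\det(I-\Sigma^{1/2}Q\Sigma^{1/2})$ leaves at most $r+1$ eigenvalues different from one. Each is at least $1-\lambda-o(1)$. Therefore

$$\log\mathbb E_fe^{\beta'Q\beta/2}\le\tfrac12\operatorname{tr}\{(Y-Z)\Sigma\}+\tfrac14\|Y-Z\|_F^2+C_\lambda(r+1)+o(\Lambda),$$

where $C_\lambda$ depends only on $\lambda$. Choose $\tau$ with $4C_\lambda/(\tau-2)\le\eta/4$. Markov's inequality, (c) and (9) give

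$$f(A_*)\le\exp\{-(1-\eta/2)\Lambda+o(\Lambda)\}.$$

By (8), $q_*(A_*)\to0$. This contradicts Step 2. ∎

**Proof of the lower bounds in Theorem 1.** Here $\Sigma=I+\delta W$.

*Dynamic partitions, $u_0<\infty$.* Take $U$ from Lemma S1 with $h=\varphi$. Fix $\theta\in(0,1)$, and for each admissible $G$ set

$$Y=\theta uU,\qquad Z=\theta k\delta(U-U_G),\qquad\text{so that}\quad Y-Z=\theta\delta(kU_G-U).$$

By Lemma S1(i), $\|Y-Z\|\le C\delta\sqrt{k\log(2k)}\to0$. Also $Y\preceq(\theta+o(1))I$, because $u_0\varphi\le1$ and $\mathbb E\varphi(\xi)=0$. Thus (a) holds with $\lambda=(1+\theta)/2$.

Since $M\sim p/k\gg\log p$, Lemma S1(ii) gives $\|U_G\|_F^2\le(1+o(1))\|U\|_F^2/k$, and likewise for $W$. Consequently,

$$\|Y-Z\|_F^2=\theta^2\delta^2\{\|U\|_F^2+(k^2-2k)\|U_G\|_F^2\}\le\theta^2up\delta\{\mathbb E\varphi(\xi)^2+o(1)\},$$

$$\operatorname{tr}(Z\Sigma)=\theta k\delta^2\{\langle U,W\rangle-\langle U_G,W_G\rangle\}\ge\theta up\delta\{\mathbb E\,\xi\varphi(\xi)-o(1)\}.$$

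For the second line, use $U=W$ if $u_0=0$. If $u_0>0$, use $k\to\infty$ and the Cauchy–Schwarz inequality.

By (7), condition (c) holds eventually with $\Lambda=\theta^2up\delta\,\Phi_0$. Condition (b) holds because $\|Y\|_F+\|Z\|_F=O(u\sqrt p)=o(\Lambda)$. Apply Proposition S2 and let $\theta\uparrow1$ and $\eta\downarrow0$.

*Dynamic partitions, $u_0=\infty$.* Fix $v>0$ and replace $k$ by $\lceil v/\delta\rceil$, which is eventually smaller. This only enlarges the admissible class. The previous case gives $\log T_{\rm dyn}\ge\{\Phi(v)-o(1)\}p\delta$. Let $v\to\infty$.

*A fixed partition, $k\to\infty$.* Let $G$ attain $T_{\rm fix}$, and take $\mathcal G=\{G\}$. Form $U$ from $h=h_v$ and set $Y=Z=\theta(U-U_G)$. Lemma S1(i) gives $\|U_G\|\to0$. Hence $Z\preceq(\theta+o(1))I$ and, by (4),

$$\tfrac12\operatorname{tr}(Z\Sigma)=\tfrac12\theta p\delta\{\mathbb E\,\xi h_v(\xi)+o(1)\}\ge\theta p\delta\{\Phi(v)-o(1)\}.$$

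Proposition S2 applies with $\Lambda=\theta^2p\delta\,\Phi(v)$. Let $\theta\uparrow1$, $\eta\downarrow0$ and $v\to\infty$. ∎

**Proof of Theorem 2.** Put $V=\Gamma W\Gamma$, so that $\Sigma=\Gamma^2+\delta V$. For an admissible $G$, let $\Omega$ be as in Lemma S1, and set

$$s=\frac{\min\{u,1\}}{5\kappa^2},\qquad\Lambda=\frac{sp\delta}{6\kappa^2},\qquad Y=sV,\qquad Z=s(V-V_G)+\omega\Omega .$$

Here $\omega=0$ if $\|\Omega\|_F\le p\delta/\log p$, and $\omega=\sqrt\Lambda/\|\Omega\|_F$ otherwise. Note that $\omega\to0$ uniformly, $\delta=O(s)$, and $s^2\log p=o(\Lambda)$.

We have $\|Z\|\le4/5+o(1)$. Lemma S1(i) gives

$$\|Y-Z\|\le Cs\sqrt{\log(2k)/k}+2\omega\to0,$$

so (a) holds. Lemma S1(ii) and $s\le k\delta/(5\kappa^2)$ give

$$\|Y-Z\|_F^2\le\frac{sp\delta}{5\kappa^2}+\omega^2\|\Omega\|_F^2+o(\Lambda)=O(\Lambda).$$

Also $\|Y\|_F+\|Z\|_F=O(s\sqrt p+\sqrt\Lambda)=o(\Lambda)$, so (b) holds. For (c), expand

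$$\operatorname{tr}(Z\Sigma)=s\delta\|V-V_G\|_F^2+\omega\|\Omega\|_F^2+(s+\omega\delta)\langle V,\Omega\rangle .$$

If $\omega=0$, Lemma S1(iii) and (iv) bound this below by $(1-o(1))sp\delta/(2\kappa^2)$. The left side of (c) is then at least $(\frac14-\frac1{20}-o(1))sp\delta/\kappa^2\ge\Lambda$.

If $\omega>0$, Lemma S1(iv) gives

$$\operatorname{tr}(Z\Sigma)\ge\|\Omega\|_F(\sqrt\Lambda-Cs\sqrt{\log p})\ge\frac{p\delta\sqrt\Lambda}{2\log p}\gg\Lambda,$$

and (c) holds again. Proposition S2 now proves the bound on $T_{\rm dyn}$.

For $T_{\rm fix}$, take $\mathcal G=\{G\}$ for an optimal $G$. Repeat the argument with $s=1/(5\kappa^2)$ and $Y=Z$. ∎

## S.3 Upper Bounds

The next lemma shows that a random split, compensated by enlarging the surviving covariances, is almost undetectable after averaging.

**Lemma S3.** *For each integer $b\ge2$ there are $c_b,C_b>0$ with the following property. Let $R$ be symmetric with zero diagonal and $\|R\|\le c_b$. Form $G$ from independent uniform labels $g_i\in\{1,\dots,b\}$, and put $E=bR_G-R$. Then*

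$$\|\mathbb E\,\mathcal N(0,I+E)-\mathcal N(0,I)\|_{TV}\le C_b\|R\|_4^2 .$$

The proof uses three published inequalities. Let $\psi$ be a bounded function of independent variables $S=(S_1,\dots,S_p)$. Obtain $\psi^{(l)}$ by resampling $S_l$, and put $\mathcal V_\pm(\psi)=\mathbb E[\sum_l(\psi-\psi^{(l)})_\pm^2\mid S]$. Then

$$\operatorname{Var}\psi\le\mathbb E\mathcal V_+,\qquad\mathbb E(\psi-\mathbb E\psi)^4\le C\,\mathbb E(\mathcal V_+^2+\mathcal V_-^2),\tag{10}$$

$$\log\mathbb Ee^{\psi}\le\mathbb E\psi+\tfrac12\log\mathbb Ee^{3\mathcal V_+}.\tag{11}$$

These are the Efron–Stein inequality, Theorem 2 of Boucheron et al. (2005), and Theorem 2 of Boucheron et al. (2003) with $\lambda=1$ and $\theta=1/3$.

**Proof.** Constants here depend only on $b$. Put $\alpha=b\|R\|$ and assume $\alpha\le1/8$. Let $\tilde E$ be an independent copy of $E$. Gaussian integration shows that the chi-squared divergence of the mixture from $\mathcal N(0,I)$ satisfies

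$$1+\chi^2=\mathbb Ee^F,\qquad F=-\tfrac12\log\det(I-E\tilde E).$$

Total variation is at most $\min\{1,\sqrt{\chi^2}\}$. It therefore suffices to prove $\log\mathbb Ee^F\le C\|R\|_4^4$.

*Step 1: linearization.* The vectors $v_i=\sqrt b\,(e_{g_i}-\mathbf 1/b)\in\mathbb R^b$ are centered, and $E_{ij}=R_{ij}v_i'v_j$. Define $\tilde v_i$ in the same way. Set

$$A=bR\otimes I_{2b},\qquad S_i=\frac1b\begin{pmatrix}0&v_i\tilde v_i'\\ \tilde v_iv_i'&0\end{pmatrix},\qquad S=\operatorname{diag}(S_1,\dots,S_p).$$

Sylvester's identity and a Schur complement give $\det(I-E\tilde E)=\det(I-AS)$. The $S_i$ are independent, symmetric and centered, with norm at most one. Also $\|A\|=\alpha$, and the diagonal blocks of $A$ vanish.

The matrix $K=(I-AS)^{-1}A$ is symmetric and has $\|K\|\le2\alpha$. Write $K_{ij}$ for its $2b\times2b$ blocks and $|K_{ij}|$ for their Frobenius norms. Put

$$\Xi=(|K_{ij}|^2)_{i,j},\qquad Q=\sum_i|K_{ii}|^2,\qquad m_2=\mathbb EQ,\qquad m_4=\mathbb E\|\Xi\|_F^2 .$$

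The row sums of $\Xi$ are at most $2b\|K\|^2$, so $\|\Xi\|\le C\alpha^2$.

Suppose $S_l$ changes by $\Delta$, with $\|\Delta\|\le2$. Then $K$ changes by $K_{\cdot l}\Delta(I-K_{ll}\Delta)^{-1}K_{l\cdot}$, and $\det(I-AS)$ is multiplied by $\det(I-K_{ll}\Delta)$. Hence

$$|K_{ij}^{\rm new}-K_{ij}|\le4|K_{il}||K_{lj}|,\qquad|F^{\rm new}-F|\le C|K_{ll}|.\tag{12}$$

*Step 2: moments.* Let $K^l$ be $K$ computed with $S_l=0$. It is independent of $S_l$, and the resolvent identity gives $K_{l\cdot}=K^l_{l\cdot}+K^l_{ll}S_lK_{l\cdot}$. Thus $\mathbb E[SK]=\mathbb E[DK]$, where $D$ is block diagonal with blocks $S_lK^l_{ll}S_l$. By (12), $\|D\|_F^2\le CQ$. Since $K=A+ASK$,

$$\|\mathbb EK-A\|_F^2\le C\alpha^4m_2,\qquad|\mathbb E\operatorname{tr}(SK)|\le Cm_2.\tag{13}$$

By (12), every entry of $K_{ij}$ has $\mathcal V_\pm\le16(\Xi^2)_{ij}$. So (10) gives

$$\sum_i\mathbb E|K_{ii}-\mathbb EK_{ii}|^2\le Cm_4,\qquad\sum_{i,j}\mathbb E|K_{ij}-\mathbb EK_{ij}|^4\le C\,\mathbb E\|\Xi^2\|_F^2\le C\alpha^4m_4 .$$

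The blocks of $\mathbb EK-A$ are bounded, and $A_{ii}=0$. Combining these facts with (13),

$$m_2\le Cm_4+C\alpha^4m_2,\qquad m_4\le C\|R\|_4^4+C\alpha^4(m_2+m_4).$$

For small $c_b$, it follows that $m_2\le C\|R\|_4^4$.

Let $K(s)$ denote $K$ with $R$ replaced by $sR$. Then $F=\int_0^1\operatorname{tr}\{SK(s)\}\,ds/(2s)$. Applying (13) and the bound on $m_2$ to $sR$ gives $\mathbb EF\le C\|R\|_4^4$.

*Step 3: exponential moments.* By (12), $3\mathcal V_+(F)\le C_1Q$ for a constant $C_1$. Also

$$(Q-Q^{(l)})_+\le8\sum_i\Xi_{li}|K_{ii}|,\qquad\text{so}\qquad\mathcal V_+(Q)\le64\|\Xi\|^2Q\le C\alpha^4Q.$$

For small $c_b$, therefore, $3\mathcal V_+(C_1Q)\le C_1Q$. Inequality (11) applied to $C_1Q$ gives $\log\mathbb Ee^{C_1Q}\le2C_1m_2$. Applied to $F$, it then gives

$$\log\mathbb Ee^F\le\mathbb EF+C_1m_2\le C\|R\|_4^4 .\qquad∎$$

**Lemma S4.** *Let $f=\mathcal N(0,\Sigma)$ with $\|\Sigma-I\|\to0$, and let $\Lambda\to\infty$. Suppose a random Gaussian distribution $q=\mathcal N(\mu,\Psi)$ satisfies $\|\mathbb Eq-f\|_{TV}\to0$, $\|\Psi-I\|=o_P(1)$, and*

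$$\tfrac12|\mu|^2+\tfrac14\|\Psi-\Sigma\|_F^2\le(1+o_P(1))\Lambda .\tag{14}$$

*For each fixed $\eta>0$, the average of $T=\lceil e^{(1+\eta)\Lambda}\rceil$ independent copies of $q$ has expected distance $o(1)$ from $f$.*

**Proof.** Let $d_i$ be the eigenvalues of $\Sigma^{-1}\Psi$. Under $q$, the variable $\log(q/f)$ has mean

$$\tfrac12\mu'\Sigma^{-1}\mu+\tfrac12\sum_i(d_i-1-\log d_i)\le(1+o_P(1))\Lambda .$$

Its variance is $\mu'\Sigma^{-1}\Psi\Sigma^{-1}\mu+\frac12\sum_i(d_i-1)^2=O_P(\Lambda)$.

Put $L=(1+\eta/2)\Lambda$ and $\hat q=q\,1\{q\le e^Lf\}$. Chebyshev's inequality and bounded convergence give $\mathbb E\int(q-\hat q)\to0$. Finally,

$$\mathbb E\int\Big|\frac1T\sum_j\hat q_j-\mathbb E\hat q\Big|\le\int\sqrt{\frac{\mathbb E\hat q^2}T}\le\sqrt{\frac{e^L}T}\int\sqrt{f\,\mathbb Eq}\le e^{-\eta\Lambda/4}.$$

The triangle inequality completes the proof. ∎

**Proof of the upper bounds in Theorem 1.** Probabilities now refer to the random choices in the construction.

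*A fixed partition.* Take $\Psi=(1-\delta\|W\|)I$ and $\mu\sim\mathcal N(0,\Sigma-\Psi)$. Then $q$ is fully factorized and $\mathbb Eq=f$. We have $|\mu|^2\le(2+o_P(1))p\delta$ and $\|\Psi-\Sigma\|_F^2=O(p\delta^2)$. Lemma S4 gives $\log T_{\rm fix}\le(1+o(1))p\delta$. Since $T_{\rm dyn}\le T_{\rm fix}$, this also settles the case $u_0=\infty$.

Now let $u_0<\infty$, and put $\Lambda=p\delta\,\Phi(u)$, which has order $kp\delta^2$.

*Step 1: decomposing the covariance.* Take $U$ from Lemma S1 with $h=\varphi$, and let $R$ be the off-diagonal part of $\delta U$. Put $B=\delta(W-a(u_0)I)_+$ if $u_0>0$, and $B=0$ otherwise. By (3),

$$\Sigma=D+R+B,$$

where $D$ is diagonal and $\|D-I\|=O(\delta)$. Lemma S1 gives $\|R\|_4^4\le\delta^{7/2}$, so

$$k^3\|R\|_4^4\to0.\tag{15}$$

*Step 2: splitting in stages.* The constants in Lemma S3 depend on $b$, so we use splits of bounded size. If $k$ is constant, set $k_*=b_1=k$ and $J=1$. Otherwise, let $k_*$ be the least integer of the form $2^i3^j$ that is at least $(1+p^{-1/8})k$. Write $k_*=b_1\cdots b_J$ with each $b_j\in\{2,3\}$. Since $\log3/\log2$ is irrational, ratios of consecutive integers of this form tend to one. Hence $k_*/k\to1$.

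At stage $j$, give every coordinate an independent uniform label in $\{1,\dots,b_j\}$. Let $G_j$ group the coordinates whose first $j$ labels agree. Put $k_j=b_1\cdots b_j$ and $R_j=k_jR_{G_j}$, with $k_0=1$ and $R_0=R$.

Let $\mathcal E_j$ be the event that all blocks of $G_j$ have at most $(1+p^{-1/8})p/k_j$ elements. These events decrease in $j$. The binomial Chernoff bound gives

$$\mathbb P(\mathcal E_J^c)\le k_*\exp\{-p^{3/4}/(3k_*)\}\to0 .$$

On $\mathcal E_j$, Lemma S1(i) gives $\|R_j\|\le C\delta\sqrt{k_j\log(2k_j)}=o(1)$, uniformly in $j$.

Condition on the first $j-1$ stages, on the event $\mathcal E_{j-1}$. Apply Lemma S3 to $2R_{j-1}$, halve the covariances, and convolve with $\mathcal N(0,D+R_{j-1}-\frac12I)$. This shows that the conditional average of $\mathcal N(0,D+R_j)$ is within $C\|R_{j-1}\|_4^2$ of $\mathcal N(0,D+R_{j-1})$.

We have $\mathbb E\|R_j\|_4^4=k_j^3\|R\|_4^4$. Telescoping the measures $\mathbb E[1_{\mathcal E_j}\mathcal N(0,D+R_j)]$ and using (15),

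$$\big\|\mathbb E[1_{\mathcal E_J}\mathcal N(0,D+R_J)]-\mathcal N(0,D+R)\big\|_{TV}\le\mathbb P(\mathcal E_J^c)+Ck_*^{3/2}\|R\|_4^2\to0.\tag{16}$$

*Step 3: enforcing the block size.* If $k\to\infty$, then $G_J$ is admissible on $\mathcal E_J$. In that case set $G=G_J$.

If $k$ is constant, the blocks exceed $M$ by $O_P(\sqrt p)$ coordinates in total. On $\mathcal E_J$, cut each oversized block into one piece of size $M$ and a remainder. This gives an admissible partition $G$.

In both cases put $\Delta=R_J-(R_J)_G$ and $|\Delta|=(\Delta^2)^{1/2}$. Each block of $G_J$ is cut into at most two pieces, so $\Delta^2$ and $|\Delta|$ are block diagonal for $G$. The matrix $B_1=\Delta+|\Delta|$ is positive semidefinite. It is zero if $k\to\infty$. Otherwise it has norm $O(\delta)$ and rank $O_P(\sqrt p)$. Thus $\operatorname{tr}B_1=o_P(\Lambda)$.

On $\mathcal E_J$, define

$$\Psi=D+(R_J)_G-|\Delta|=D+R_J-B_1,\qquad\mu\sim\mathcal N(0,B+B_1).$$

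Off $\mathcal E_J$, take $(\mu,\Psi)=(0,I)$. Then $\|\Psi-I\|=o(1)$, and $q=\mathcal N(\mu,\Psi)$ is always admissible. On $\mathcal E_J$, averaging over $\mu$ gives $\mathcal N(0,D+R_J+B)$. Convolving (16) with $\mathcal N(0,B)$ therefore shows that $\|\mathbb Eq-f\|_{TV}\to0$.

*Step 4: counting components.* The indicators that two coordinates share a block of $G_J$ are pairwise independent, each with mean $1/k_*$. So $\|R_J-R\|_F^2$ has mean $(k_*-1)\|R\|_F^2$ and variance at most $2k_*^3\|R\|_4^4=o(1)$.

On $\mathcal E_J$ we have $\Psi-\Sigma=R_J-R-(B+B_1)$, and

$$\|B+B_1\|_F^2\le C\delta\operatorname{tr}(B+B_1)=o_P(\Lambda).$$

It follows that

$$\|\Psi-\Sigma\|_F^2\le up\delta\,\mathbb E\varphi(\xi)^2+o_P(\Lambda),\qquad|\mu|^2=\operatorname{tr}B+o_P(\Lambda).$$

If $u_0=0$, the left side of (14) is thus at most $up\delta/4+o_P(\Lambda)$. If $u_0>0$, then by (2) it is at most

$$p\delta\Big\{\tfrac12\mathbb E(\xi-a(u_0))_++\tfrac{u_0}4\mathbb E\varphi(\xi)^2\Big\}+o_P(\Lambda)=p\delta\,\Phi(u_0)+o_P(\Lambda).$$

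In both cases (14) holds. Lemma S4 gives $\log T_{\rm dyn}\le(1+o(1))\,p\delta\,\Phi(u)$, which completes the proof of Theorem 1. ∎
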